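# How Often Does Dempster's Rule Abstain? Tight Bounds for Evidential Weighted Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidential Weighted Majority (EWM) is an online learner that combines its observations by Dempster's rule and abstains with probability equal to the gap between plausibility and belief. Conflicting evidence can reopen this gap after it has nearly closed. In this article we ask whether an adversary can thereby keep the learner abstaining forever, and we show that it cannot. With $N$ experts and learning rate $\eta$, the expected number of abstentions is at most $(N-1)/(1-e^{-\eta/2})$ on every sequence, however long or noisy. This is tight up to a factor that tends to $1/\ln 2$ as $\eta\to0$. The proof rests on a new correlation inequality, which compares a Dempster combination with a random partition of the frame built from half the weight of evidence. For each individual class of experts, we show that the eluder dimension of Russo and Van Roy determines the number of abstentions up to a logarithmic factor. Finally, the worst-case regret of optimally tuned EWM is $\Theta(\sqrt{NT})$ for any fixed positive abstention cost.

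## 1 Introduction

In *learning from expert advice* (LEA), a learner predicts a stream of labels with the help of $N$ experts, and is compared with the best of them [12]. A *cautious* learner may also abstain. Its performance then has two components: how often it is wrong, and how often it gives no answer.

When some expert is always right, $N-1$ abstentions suffice to avoid all mistakes [11], and abstentions can be traded for mistakes [17]. Zhang and Chaudhuri [20] extend this trade-off to corrupted labels, given a bound on the number of corruptions, and Szita and Szepesvári [19] treat misspecified regression. For arbitrary labels, Neu and Zhivotovskiy [14] obtain regret independent of the horizon, although their learner may abstain on a constant fraction of the rounds. Montasser [13] also allows arbitrary labels, but counts abstentions only on i.i.d. instances.

*Belief function theory* (BFT) [5, 18] offers another route to cautious prediction. Campagner et al. [4] recently used it to define Evidential Weighted Majority (EWM). This algorithm treats each example as evidence for the experts that labeled it correctly, combines the evidence by Dempster's rule, and samples a *set* of experts. It abstains when the members of that set disagree.

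The analysis in [4] gives a regret bound that is linear in the horizon, and does not count abstentions. This leaves a basic question: *does the ignorance expressed by Dempster's rule run out, even if the evidence keeps contradicting itself?* The difficulty lies in normalization. It conditions on an event that may have exponentially small probability, and can return almost all the mass to large sets that had been discarded.

We provide three contributions. First, we prove an inequality for the gap between plausibility and belief in any combination of simple mass functions. It shows that EWM abstains $O(N/\eta)$ times for $\eta\le1$, while making at most $1+\eta$ times as many mistakes as the best expert. Unlike the guarantees above, this bounds the total number of abstentions on every sequence, with no knowledge of the noise and no dependence on it. Second, we prove a matching lower bound, and determine the number of abstentions for every class up to a logarithmic factor. Third, we determine the worst-case regret of EWM.

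## 2 Background

Let $\mathcal H$ be a set of $N\ge2$ experts $h:X\to\{0,1\}$, and let $(x_1,y_1),\dots,(x_T,y_T)$ be any sequence of examples. We write $C_t=\{h:h(x_t)=y_t\}$, and $L^*$ for the number of errors of the best expert. A set $C$ *splits* a set $B$ if both $B\cap C$ and $B\setminus C$ are nonempty.

We next recall the notions from BFT that we need [18]. Let $\Omega$ be a finite frame. The *simple mass function* with focus $C_i\subseteq\Omega$ and *weight of evidence* $\lambda_i\in[0,\infty)$ puts mass $1-e^{-\lambda_i}$ on $C_i$ and the rest on $\Omega$. To combine $n$ such functions, let $S$ contain each $i\le n$ independently with probability $1-e^{-\lambda_i}$, and set
$$A=\bigcap_{i\in S}C_i,$$
with $A=\Omega$ if $S=\emptyset$. The *Dempster combination* is the law of $A$ conditioned on $A\neq\emptyset$. Its belief and plausibility functions are
$$Bel(C)=\Pr(A\subseteq C\mid A\ne\emptyset),\qquad Pl(C)=\Pr(A\cap C\ne\emptyset\mid A\neq\emptyset).$$
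Thus $Pl(C)-Bel(C)$ is the conditional probability that $C$ splits $A$.

**Algorithm 1** Evidential Weighted Majority ([4], Algorithm 6), with any $\eta>0$

> **for** $t=1,\dots,T$ **do**
> 1. Sample $A\subseteq\mathcal H$ from the Dempster combination of $C_1,\dots,C_{t-1}$, each with weight $\eta$.
> 2. Receive $x_t$. If all experts in $A$ agree on it, predict their label. Otherwise abstain.
> 3. Receive $y_t$.

At round $t$, EWM abstains with probability $\rho_t=Pl_t(C_t)-Bel_t(C_t)$ and errs with probability $\varepsilon_t=1-Pl_t(C_t)$. We set
$$\mathrm{Abs}=\sum_t\rho_t,\qquad \mathrm{Mis}=\sum_t\varepsilon_t,\qquad p=1-e^{-\eta}.$$
These quantities depend only on the examples, so bounds valid for all sequences also cover adaptive adversaries. We write $\mathrm{Abs}_\eta(\mathcal H)$ for the supremum of $\mathrm{Abs}$ over all finite sequences. If an abstention costs $\alpha\in(0,1]$, the regret is $\mathrm{Mis}+\alpha\,\mathrm{Abs}-L^*$.

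**Example 2.1.** Suppose that a single instance, on which the experts disagree, has appeared $a$ times with label 0 and $b$ times with label 1. Before conditioning, $A$ meets the two groups of experts with probabilities $e^{-\eta a}$ and $e^{-\eta b}$, and meets both with probability $e^{-\eta(a+b)}$. On the next appearance, EWM therefore abstains with probability
$$\frac1{e^{\eta a}+e^{\eta b}-1}.$$

**Example 2.2.** Ignorance can return. Let $\mathcal H=\{g,h,h'\}$ and let $n$ be large. After $n$ rounds with $C_t=\{g\}$, almost all the mass is on $\{g\}$. After $2n$ further rounds with $C_t=\{h,h'\}$, almost all of it is on $\{h,h'\}$. Hence the expected size of $A$ is not monotone.

Finally, the *eluder dimension* $D$ of $\mathcal H$ [15] is the largest $d$ for which there are instances $z_1,\dots,z_d$ and pairs of experts $(g_i,h_i)$ such that $g_i$ and $h_i$ agree on $z_1,\dots,z_{i-1}$ and disagree on $z_i$. We have $\log_2N\le D\le N-1$. The value $N-1$ is attained by the class $\mathcal H_N$ consisting of the zero function and the indicators of singletons on $\{1,\dots,N-1\}$. This is the original definition; the variant in [6, 10] also requires $g_1=\dots=g_d$.

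## 3 Methods

We first bound the imprecision of an arbitrary combination of simple mass functions, and then apply the bound to EWM.

### 3.1 The Imprecision of a Dempster Combination

Given foci $C_1,\dots,C_n$ with weights $\lambda_1,\dots,\lambda_n$, keep each $C_i$ independently with probability $1-e^{-\lambda_i/2}$. Put two points of $\Omega$ in the same cell if no kept set separates them. We call this random partition $\mathcal P$ the *half-weight coarsening*. It involves no conditioning, and it is unchanged if a focus is replaced by its complement.

**Theorem 3.1.** *For every Dempster combination of simple mass functions and every $C\subseteq\Omega$,*
$$Pl(C)-Bel(C)\ \le\ \sqrt{Pl(C)\,Pl(\Omega\setminus C)}\cdot \mathbb E\,\big|\{P\in\mathcal P: C\text{ splits }P\}\big|.$$

*Proof.* See Appendix A.1. □

The degree of conflict does not appear in this bound. Equality holds in Example 2.1, where the expectation is $e^{-\eta(a+b)/2}$. Thus the fraction $1/2$ of the weights cannot be increased.

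### 3.2 Abstentions and Regret of Evidential Weighted Majority

**Dependence on the Number of Experts** A partition of $N$ points can gain at most $N-1$ cells. Together with Theorem 3.1, this answers our question.

**Theorem 3.2.** *For every $\eta>0$ and every sequence, EWM satisfies*
$$\mathrm{Abs}\le\frac{N-1}{1-e^{-\eta/2}}\le (N-1)\Big(1+\frac2\eta\Big),\qquad \mathrm{Mis}\le\frac{\eta L^*}{1-e^{-\eta}}\le(1+\eta)L^*.$$

*Proof.* Keep each round independently with probability $q=1-e^{-\eta/2}$, and let $\mathcal P_t$ be the partition generated by the kept sets $C_i$ with $i<t$. If round $t$ is kept, every cell split by $C_t$ becomes two cells. Theorem 3.1 therefore gives
$$\mathbb E|\mathcal P_{t+1}|-\mathbb E|\mathcal P_t|\ge q\rho_t.$$
Summing over $t$ yields $q\,\mathrm{Abs}\le N-1$.

The mistake bound follows the classical argument of [12]. Let $Z_t$ be the probability, before conditioning, that $A\ne\emptyset$ at round $t$. Then $Z_1=1$ and $Z_{t+1}=Z_t(1-p\varepsilon_t)$. The best expert lies in the final set $A$ with probability $e^{-\eta L^*}$, so $e^{-\eta L^*}\le Z_{T+1}\le e^{-p\,\mathrm{Mis}}$. Both simplified bounds follow from $1-e^{-z}\ge z/(1+z)$. □

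For instance, with $\eta=\ln2$, EWM makes at most $1.39L^*$ mistakes and $3.42(N-1)$ abstentions in expectation.

For fixed $\eta$, this is optimal up to a constant among all learners whose expected mistakes are at most a multiple of $L^*$. Indeed, show each instance of $\mathcal H_N$ once, with label 0. At each round both labels are consistent with some expert, so such a learner must abstain $N-1$ times. For EWM itself the factor $1/\eta$ is also necessary.

**Theorem 3.3.** *For every $\mathcal H$ and every $\eta>0$, we have $\mathrm{Abs}_\eta(\mathcal H)\ge(2\ln2)\,D/\eta$. In particular,*
$$\frac{2\ln 2}{\eta}\,(N-1)\ \le\ \max_{|\mathcal H|=N}\mathrm{Abs}_\eta(\mathcal H)\ \le\ \frac{2+\eta}{\eta}\,(N-1).$$

*Proof.* See Appendix A.2. □

**Dependence on the Class** The dimension $D$ can be exponentially smaller than $N$. The lower bound of Theorem 3.3 is nevertheless nearly attained for every class.

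**Theorem 3.4.** *Let $0<\eta\le1$. For every $\mathcal H$,*
$$\mathrm{Abs}_\eta(\mathcal H)\le\frac{17D}{\eta}\ln\frac{18D^2}{\eta}.$$
*If $\mathcal H$ is a vector space over $\mathbb F_2$, such as the class of parities, then $\mathrm{Abs}_\eta(\mathcal H)\le 8D/p$.*

*Proof.* See Appendices A.3 and A.4. □

Thus $\mathrm{Abs}_\eta(\mathcal H)=\tilde\Theta(D/\eta)$. No logarithm is needed for parities, where $N=2^D$, or for classes with $N=O(D)$. Although conflict cannot cause unboundedly many abstentions, it can increase their number exponentially.

**Proposition 3.1.** *For every $M\ge2$ there is a class with $\mathrm{Abs}_\eta(\mathcal H)\ge(2\ln2)M/\eta$, on which $\mathrm{Abs}\le 8(1+\log_2M)/p$ whenever $L^*=0$.*

*Proof.* See Appendix A.5. □

**Regret** A small learning rate causes many abstentions, and a large one causes excess mistakes. Balancing the two gives the following rate.

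**Theorem 3.5.** *Let $100\le N\le T$ and $\alpha\in(0,1]$. With $\eta=\sqrt{N/T}$, the regret of EWM is at most $4\sqrt{NT}$ for every class of $N$ experts. Conversely, for every $\eta>0$, some sequence of length $T$ forces regret at least $\alpha\sqrt{NT}/13$ on $\mathcal H_N$.*

*Proof.* See Appendix A.6. □

## 4 Discussion and Interpretation

A piece of evidence does two things: it draws a distinction in the frame, and it supports one side of that distinction. Later evidence can cancel the support. Theorem 3.1 shows that the distinction still counts against imprecision, with half of its weight. This explains why the relevant dimension is defined by partitions and does not mention labels. With conflicting evidence an adversary can move the mass to any cell of the current partition, as in Example 2.2, but it finds there only the ignorance that earlier instances have left unresolved.

Theorem 3.1 is also a correlation inequality. The events "$A$ meets $C$" and "$A$ meets $\Omega\setminus C$" are both decreasing in $S$. Whenever the expected number of split cells is below one, the theorem improves on the Cauchy–Schwarz bound for their intersection. The closest results we know are the van den Berg–Kesten inequality [2], which concerns disjoint occurrence, and Gladkov's bound on three-point connection probabilities in percolation [7]. Our proof uses neither.

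Our results also bear on Theorem 3.4 of [4], which states a regret bound that does not depend on $N$. If its comparator is read as the loss of the best expert, that bound cannot hold for all the losses it allows. For $\eta=1/4$ it is below $0.35\,T$. However, when each instance of $\mathcal H_{T+1}$ is shown once with label 0, EWM always abstains, and its regret for $\alpha=1/2$ is $T/2$. What is independent of $N$ is the bound on mistakes.

Theorem 3.5 shows that EWM can be tuned to have sublinear regret. Its dependence on $N$ is nonetheless exponentially worse than that of Weighted Majority [12] or of the learner in [14]. The strength of EWM lies in the pair of guarantees in Theorem 3.2: a mistake bound with no additive term, and a finite total of abstentions.

## 5 Conclusion

We showed that the total imprecision of Dempster's rule along any stream of simple evidence of equal weight is finite. We determined its worst case up to a constant in terms of the number of experts, and up to a logarithm for each class. Three questions remain: 1) Can the logarithm in Theorem 3.4 be removed for all classes? 2) Is $2\ln2$ the exact constant in Theorem 3.3 as $\eta\to0$? 3) What replaces the half-weight coarsening when the mass functions are not simple?

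## A Technical Appendix

Unless stated otherwise, probabilities and expectations refer to $S$ and $A$ *before* conditioning on $A\neq\emptyset$.

### A.1 Proof of Theorem 3.1

We prove a stronger statement, in which the points of $\Omega$ carry arbitrary scores. This lets us perturb an extremal choice of scores.

Fix $C$. For $f:\Omega\to[0,\infty)$, write $f[B]=\max_{h\in B}f(h)$, with $f[\emptyset]=0$. Define
$$U(f)=\mathbb E f[A\cap C],\qquad V(f)=\mathbb E f[A\setminus C],\qquad I(f)=\mathbb E\sqrt{f[A\cap C]\,f[A\setminus C]}.$$
For $B\subseteq\Omega$, let $R_n(B)$ be the least $r\geq0$ such that $I(f)\le r\sqrt{U(f)V(f)}$ for all $f$ supported in $B$. The subscript indicates that the first $n$ foci are used. The function $R_n$ is monotone in $B$, is at most 1 by Cauchy–Schwarz, and vanishes unless $C$ splits $B$.

**Lemma A.1.** *Let $B_+=B\cap C_n$ and $B_-=B\setminus C_n$. Then*
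$$R_n(B)\le e^{-\lambda_n/2}R_{n-1}(B)+(1-e^{-\lambda_n/2})\big(R_{n-1}(B_+)+R_{n-1}(B_-)\big).$$

*Proof.* We may assume that $C$ splits $B$. Replace $\lambda_n$ by a variable $\lambda\in[0,\lambda_n]$, so that $\lambda=0$ corresponds to omitting $C_n$. Let
$$Q(\lambda,f)=\frac{I_\lambda(f)}{\sqrt{U_\lambda(f)V_\lambda(f)}}.$$
This quotient is unchanged when $f$ is rescaled on $C$ or on its complement. We may therefore restrict it to the compact set $\mathcal K$ of functions supported in $B$ with $f[C]=f[\Omega\setminus C]=1$. On $\mathcal K$, all three functionals are at least $\Pr(S=\emptyset)>0$. Hence $Q$ is positive, continuous, and differentiable in $\lambda$.

Write $f_\pm=f\,\mathbb 1_{B_\pm}$ and $r_\pm=R_{n-1}(B_\pm)$. For each $\Phi\in\{U,V,I\}$, conditioning on whether $n\in S$ gives
$$\Phi_\lambda(f)=e^{-\lambda}\Phi_0(f)+(1-e^{-\lambda})\Phi_0(f_+).$$
In particular, $\Phi_\lambda(f_+)=\Phi_0(f_+)$ and $\Phi_\lambda(f_-)=e^{-\lambda}\Phi_0(f_-)$. So the best constants for $B_+$ and $B_-$ equal $r_+$ and $r_-$ at every $\lambda$. Moreover,
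$$\partial_\lambda\Phi_\lambda(f)=\Phi_\lambda(f_+)-\Phi_\lambda(f).\tag{1}$$

Now fix $\lambda$ and drop it from the notation. Let $f$ maximize $Q(\lambda,\cdot)$ on $\mathcal K$, with value $r\ge\max(r_+,r_-)$. Put
$$a=\frac{U(f_+)}{U(f)},\qquad b=\frac{V(f_+)}{V(f)},\qquad \mu=\frac{a+b}2.$$

*Step 1: the derivative at the maximizer.* By (1), $\partial_\lambda Q=r\,\big(I(f_+)/I(f)-\mu\big)$. By the definition of $r_+$,
$$I(f_+)\le r_+\sqrt{ab}\,\sqrt{U(f)V(f)}\le \frac{r_+\mu}{r}\,I(f).$$
Therefore
$$\partial_\lambda Q\le-\mu\,(r-r_+).\tag{2}$$

*Step 2: a lower bound on $\mu$.* Let $f^\delta=f+\delta f_+$ with $\delta>0$. Maxima are subadditive, so $U(f^\delta)\le(1+\delta a)U(f)$ and $V(f^\delta)\le(1+\delta b)V(f)$. Since $r$ is the best constant for $B$,
$$I(f^\delta)\le r\sqrt{U(f^\delta)V(f^\delta)}\le(1+\delta\mu)\,I(f).\tag{3}$$

Let $\mathcal E$ be the event that $f[A\cap C]=f_+[A\cap C]$ or $f[A\setminus C]=f_+[A\setminus C]$. Passing from $f$ to $f^\delta$ never decreases the integrand of $I$, and on $\mathcal E$ multiplies it by at least $\sqrt{1+\delta}$. Outside $\mathcal E$, both maxima are attained in $B_-$, so the integrands of $I(f)$ and $I(f_-)$ coincide. Thus $\mathcal E$ contributes at least $I(f)-I(f_-)$ to $I(f)$, and
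$$I(f^\delta)\ge I(f)+\big(\sqrt{1+\delta}-1\big)\big(I(f)-I(f_-)\big).\tag{4}$$

We also have $I(f_-)\le r_-\sqrt{U(f)V(f)}=(r_-/r)\,I(f)$. Comparing (3) with (4) and letting $\delta\to0$ gives $\mu\ge\frac12(1-r_-/r)$. Substituting in (2), we find that at every maximizer
$$\partial_\lambda Q\le-\frac{(r-r_+)(r-r_-)}{2r}\le-\frac{r-r_+-r_-}{2}.\tag{5}$$

*Step 3: integration.* For $\gamma>0$, consider
$$G(\lambda,f)=e^{\lambda/2}\big(Q(\lambda,f)-r_+-r_-\big)-\gamma\lambda$$
on the compact set $[0,\lambda_n]\times\mathcal K$. At a maximum point $(\lambda,f)$ of $G$, the function $f$ maximizes $Q(\lambda,\cdot)$. Then (5) gives $\partial_\lambda G\le-\gamma<0$, which forces $\lambda=0$. Consequently,
$$e^{\lambda_n/2}\big(R_n(B)-r_+-r_-\big)-\gamma\lambda_n\le R_{n-1}(B)-r_+-r_-.$$
Letting $\gamma\to0$ proves the lemma. □

Let $\sigma_n(B)$ be the expected number of cells $P$ of the half-weight coarsening such that $C$ splits $P\cap B$. Conditioning on whether $C_n$ is kept shows that $\sigma_n$ satisfies the recursion of Lemma A.1 with equality. Also $R_0(B)\le\mathbb 1[C\text{ splits }B]=\sigma_0(B)$. By induction, $R_n\le\sigma_n$.

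Finally, take $B=\Omega$ and $f\equiv1$. After division by $\Pr(A\ne\emptyset)$, the quantities $U(f)$, $V(f)$ and $I(f)$ become $Pl(C)$, $Pl(\Omega\setminus C)$ and $Pl(C)-Bel(C)$. The theorem follows. □

### A.2 Proof of Theorem 3.3

First consider Example 2.1 with alternating labels, and let $\varphi(z)=1/(2e^z-1)$. For $j\ge0$, the abstention probabilities at rounds $2j+1$ and $2j+2$ are at least $\varphi(\eta j)$ and $\varphi(\eta(j+1))$. Since $\varphi$ is convex, the trapezoid rule shows that their total is at least
$$\frac2\eta\int_0^\infty\varphi(z)\,dz=\frac{2\ln2}\eta.$$

Now let $z_i,g_i,h_i$, for $i\le D$, witness the eluder dimension, and fix an integer $k$. The sequence has $D$ phases. Phase $i$ first shows each example $(z_j,g_i(z_j))$, for $j<i$, a number $n_i$ of times. It then shows $z_i$ for $2k$ rounds with alternating labels.

Consider the moment between these two parts. Let $B$ be the set of experts that agree with $g_i$ on $z_1,\dots,z_{i-1}$. No other instance has yet appeared, so $\Pr(A\supseteq B)=\Pr(g_i\in A)$. This probability is positive and does not depend on $n_i$. On the other hand, $\Pr(A\not\subseteq B)\le Ne^{-\eta n_i}$. Hence the normalized mass of $B$ tends to 1 as $n_i\to\infty$.

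The next $2k$ abstention probabilities depend continuously on the normalized mass function. The experts $g_i,h_i\in B$ disagree on $z_i$, so these probabilities converge to those of Example 2.1. Choosing $n_1,\dots,n_D$ large in turn, and then letting $k\to\infty$, gives $\mathrm{Abs}_\eta(\mathcal H)\ge(2\ln2)D/\eta$. The second claim follows from the class $\mathcal H_N$ and Theorem 3.2. □

### A.3 Proof of Theorem 3.4 for General Classes

**Lemma A.2.** *Fix a round $t$ and a set $K\subseteq\{1,\dots,t-1\}$. Given $A\ne\emptyset$, the probability that $A$ contains two experts that disagree at every round of $K$ is at most $e^{-\eta|K|/2}$.*

*Proof.* Condition on $S\setminus K$. If no such pair is correct on all of $S\setminus K$, the event is impossible. Otherwise, the event requires $S\cap K=\emptyset$, which has probability $e^{-\eta|K|}$. One member of the pair errs on at most half of $K$, so $A\neq\emptyset$ has probability at least $e^{-\eta|K|/2}$. In both cases, the probability of the event is at most $e^{-\eta|K|/2}\Pr(A\ne\emptyset\mid S\setminus K)$. Now average over $S\setminus K$. □

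To apply a union bound, we must count disagreement sets. We use Karger's contraction argument [8] and the strong components of [1]. These ideas have been extended to codes [9], and the parameter $\ell$ below is the chain length used in [3]. We claim no novelty for Lemma A.3.

For a set $J$ of rounds, let $\mathcal F_J$ be the family of sets $\{s\in J:g(x_s)\ne h(x_s)\}$, for $g,h\in\mathcal H$. For a family $\mathcal G$, let $\ell(\mathcal G)$ be the largest $d$ that admits a *witness*: sets $G_1,\dots,G_d\in\mathcal G$ and points $s_i\in G_i$ with $s_j\notin G_i$ for $j<i$. Thus $\ell(\mathcal F_J)\le D$. For an integer $k\ge1$, call a nonempty set $J$ *$k$-strong* if $|\bigcup\mathcal G|\ge k\,\ell(\mathcal G)$ for every $\mathcal G\subseteq\mathcal F_J$.

**Lemma A.3.** *(i) Every set of more than $kD$ rounds has a $k$-strong subset.*

*(ii) If $J$ is $k$-strong, each nonempty member of $\mathcal F_J$ has size at least $k$. For each integer $a\ge1$, at most $(D(|J|+1))^a$ members have size at most $ak$.*

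*Proof.* (i) Take a minimal subset $J$ with $|J|>k\,\ell(\mathcal F_J)$. Suppose that some $\mathcal G\subseteq\mathcal F_J$ has union $W$ with $|W|<k\,\ell(\mathcal G)$. Then $W\neq\emptyset$. A witness for $\mathcal F_{J\setminus W}$, followed by one for $\mathcal G$, yields a witness for $\mathcal F_J$. Hence
$$|J\setminus W|>k\,\ell(\mathcal F_J)-k\,\ell(\mathcal G)\ge k\,\ell(\mathcal F_{J\setminus W}),$$
which contradicts minimality.

(ii) The first claim is the definition, applied to a family with one member. For the second, start with the family $\mathcal G$ of members of size at most $ak$. While $d=\ell(\mathcal G)>a$, the union of $\mathcal G$ has at least $kd$ points. One of them, say $s$, therefore lies in at most a fraction $a/d$ of the members. Delete those members. This lowers $\ell$, because $s$ and a deleted member can be placed in front of any remaining witness.

The fraction of members left at the end is at least $\prod_{d=a+1}^D(1-a/d)\ge D^{-a}$. The final family has $\ell\le a$, so it shatters no set of $a+1$ points. By Sauer's lemma [16], it has at most $\sum_{i\le a}\binom{|J|}i\le(|J|+1)^a$ members. □

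Let $k_0=\lceil\frac{16}\eta\ln\frac{18D^2}\eta\rceil$, fix $k\ge k_0$, and put $\Gamma=D(kD+2)$. Since $k\le\frac6\eta e^{\eta k/16}$, we have $\Gamma\le3kD^2\le e^{\eta k/8}$.

Call a round *good* if it is the last element of a $k$-strong set of size at most $kD+1$. By Lemma A.3(i), any $kD+1$ rounds include a good one. So at most $kD$ rounds are not good.

Let $t$ be good, with corresponding set $J$. If EWM abstains at round $t$, the sampled set contains two experts whose disagreement set $F\in\mathcal F_J$ contains $t$. Apply Lemma A.2 to $F\setminus\{t\}$, and group the sets according to $ak\le|F|<(a+1)k$. Lemma A.3(ii) gives
$$\rho_t\le e^{\eta/2}\sum_{a\ge1}\Gamma^{a+1}e^{-\eta ak/2}\le e^{1/2}\sum_{a\ge1}e^{-\eta ak/4}\le2e^{-\eta k/4},$$
where we used $\Gamma^{a+1}\le\Gamma^{2a}$ and $e^{-\eta k/4}\le(\eta/18)^4$.

Thus, for every $k\ge k_0$, at most $kD$ of the numbers $\rho_t$ exceed $2e^{-\eta k/4}$. Summing them in decreasing order,
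$$\mathrm{Abs}\le k_0D+2D\sum_{k\ge k_0}e^{-\eta k/4}\le(k_0+1)D\le\frac{17D}\eta\ln\frac{18D^2}\eta.\qquad\square$$

### A.4 Proof of Theorem 3.4 for Vector Spaces

Identify each instance $x$ with the linear form $h\mapsto h(x)$ on $\mathcal H$. Then $D=\dim\mathcal H$. Fix $t$, and in this proof let $S$ be conditioned on $A\ne\emptyset$. EWM abstains exactly when $x_t$ is outside the span of $\{x_i:i\in S\}$.

Let $S'$ contain each round independently with probability $p/8$. We will couple the two sets so that the forms indexed by $S'\cap\{1,\dots,t-1\}$ lie in the span of those indexed by $S$. The rank of the forms indexed by $S'$ then increases at round $t$ with probability at least $p\rho_t/8$. Summing over $t$ gives $\mathrm{Abs}\le8D/p$.

To build the coupling, reveal the indices $i<t$ one at a time, in an adaptive order. At each stage, let $B$ be the affine space of experts that are correct on the indices found so far to be in $S$. Let $J$ be the set of unrevealed indices whose forms are not constant on $B$, and suppose that $J\ne\emptyset$.

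Given what has been revealed, $S\cap J$ has the product law with parameter $p$, conditioned on the event that some expert in $B$ is correct on $S\cap J$. A uniform member of $B$ errs on half of $J$ on average, so this event has probability at least $e^{-\eta|J|/2}$. The relative entropy of the conditioned law with respect to the product law is therefore at most $\eta|J|/2$.

Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Hence some $i\in J$ has a conditional inclusion probability $q_i$ with $\mathrm{kl}(q_i,p)\le\eta/2$, where $\mathrm{kl}$ is the binary relative entropy. On the other hand, using $(1-z)\ln(1-z)\ge-z$ and $p\le\min(\eta,0.64)$,
$$\mathrm{kl}(p/8,p)\ge\Big(1-\frac p8\Big)\eta-\frac p8(1+\ln8)>\frac\eta2.$$
Since $\mathrm{kl}(\cdot,p)$ decreases on $[0,p]$, it follows that $q_i>p/8$. Reveal this index using a fresh uniform variable $\xi\in[0,1]$: put $i\in S$ if $\xi\le q_i$, and $i\in S'$ if $\xi\le p/8$.

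Once $J=\emptyset$, every unrevealed form lies in the span of those already in $S$. We then complete $S$ and $S'$ independently. Every index enters $S'$ with conditional probability $p/8$, so $S'$ has the required law. □

### A.5 Proof of Proposition 3.1

Let $m=\lfloor2\log_2M\rfloor+2$. A uniformly random binary $M\times M$ matrix has an $m\times m$ submatrix with all rows equal with probability at most $M^{2m}2^{-m(m-1)}<1$. Fix a matrix with no such submatrix.

On $X=\{1,\dots,M\}$, let $h_{i,b}$ be row $i$ with its $i$-th entry replaced by $b\in\{0,1\}$, and let $\mathcal H$ consist of these functions. The pair $h_{i,0},h_{i,1}$ disagrees only at $i$. So $D=M$, and Theorem 3.3 gives the lower bound.

If $L^*=0$, then $A$ is never empty, and it strictly shrinks at round $t$ with probability $p\rho_t$. Suppose that it shrinks $4m$ times. The first $2m$ of these rounds involve distinct instances, and at least $2m$ experts survive them. Choose $m$ survivors that come from distinct rows. These rows agree on those $2m$ columns, except possibly on the at most $m$ columns that contain their diagonal entries. This contradicts the choice of the matrix. Hence $p\,\mathrm{Abs}\le4m\le8(1+\log_2M)$. □

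### A.6 Proof of Theorem 3.5

By Theorem 3.2, the regret is at most $\eta T+N(1+2/\eta)$. For $\eta=\sqrt{N/T}$, this is at most $4\sqrt{NT}$.

For the lower bound, first let $\eta\le\sqrt{N/T}$. Show each instance of $\mathcal H_N$ with label 0 for $\lceil1/\eta\rceil$ rounds. Truncate the sequence, or pad it with further examples labeled 0, to reach length $T$. Then $L^*=0$. An instance already seen $k<1/\eta$ times causes an abstention with probability $e^{-\eta k}\ge1/e$. The regret is therefore at least
$$\frac\alpha e\min\Big(T,\frac{N-1}\eta\Big)\ge\frac\alpha3\sqrt{NT}.$$

Now let $\eta>\sqrt{N/T}$. Show one instance with alternating labels, so that $L^*=\lfloor T/2\rfloor$. The sum $\varepsilon_t+\rho_t$ is the plausibility of the group of experts that is wrong at round $t$. By the probabilities in Example 2.1, it is at least $1/2$ at odd rounds, and at least
$$\frac1{1+e^{-\eta}}=\frac12+\frac12\tanh\frac\eta2$$
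at even rounds. The two groups behave as two experts, so Theorem 3.2 gives $\mathrm{Abs}\le1+2/\eta$. Using $\tanh(z/2)\ge0.46z$ on $[0,1]$ and $100\le N\le T$, we obtain
$$\mathrm{Mis}-L^*\ge\frac{\lfloor T/2\rfloor}2\tanh\frac\eta2-1-\frac2\eta\ \ge\ 0.11\sqrt{NT}-0.03\sqrt{NT}\ >\ \frac{\sqrt{NT}}{13}.\qquad\square$$
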